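# Regret of Contextual Bandits with Hidden Features: Counterexamples and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The hLinUCB algorithm of Wang, Wu and Wang estimates hidden item features and user preferences by alternating ridge regressions. Its main theorem asserts that, under proper initialization, the regret is $O(\sqrt T\ln T)$ whatever the number of arms.

In this paper, we show that this theorem is false as stated, so it has no proof at full strength. Even when started at the true parameters, hLinUCB can violate the bound with probability one, and it can incur linear regret with only two users and two arms. We then give short, self-contained proofs of two corrected statements. The first bounds the regret of hLinUCB itself in terms of its prediction errors. The second gives $O(\sqrt T\ln T)$ regret from any initialization for a modified algorithm. That bound is free of the number of arms when the initial error is at most $T^{-1/2}$, and no algorithm can relax this threshold by more than a logarithmic factor.

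**Keywords:** Contextual bandits, hidden features, regret analysis, counterexamples

## 1. INTRODUCTION

A linear contextual bandit algorithm predicts an item's payoff from its features and explores where that prediction is uncertain [1, 9]. When some features are hidden, the payoff involves a product of two unknown vectors, and the usual analysis does not apply. Wang, Wu and Wang [12] proposed hLinUCB for this setting. Their proof combines the linear bandit analysis of [1] with a local convergence theorem for alternating least squares [10].

Our aim was to simplify that proof. This is impossible for the theorem as stated, because two of its steps fail, and each failure leads to a counterexample. First, the exploration bonuses are summed as if all arms shared one design matrix, although each arm has its own. Second, the estimates are taken to converge geometrically to the truth. The cited convergence theorem concerns repeated sweeps over a fixed objective, whereas hLinUCB takes one step per new noisy observation.

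In this paper, we refute the theorem (Theorems 3 and 4) and prove two replacements. Theorem 1 shows that, if geometric convergence is granted, a corrected bound for hLinUCB follows from one chain of inequalities and a determinant estimate. It needs no confidence set or martingale. Theorem 2 removes the convergence assumption, at the price of replacing the alternating regressions by a single regression. Its proof uses one algebraic identity, one martingale and the same determinant estimate. We use no lemma of [12].

## 2. RELATED WORK

We know of no other proof of the theorem in [12], and of no earlier refutation. Three lines of work are relevant: 1) the analysis of linear bandits; 2) bandits based on factorization; and 3) linear bandits with missing features.

Optimism combined with a determinant estimate is the standard analysis of linear bandits [1, 4]. Our Lemmas 1 and 2 are known tools of this analysis, and we prove them for completeness. The proof of Lemma 1 is the prior–posterior ratio argument of Waudby-Smith and Ramdas [14]. Kirschner et al. [7] explain its use in linear regression and its relation to [1]. Ben Yahmed et al. [2] show that LinUCB with a small fixed radius can lock onto suboptimal arms. Our Theorem 4 exhibits a different lock-in, caused by the sign ambiguity of a factorization.

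The approach of [12] was extended to dependent users in [13], whose theorem we do not examine. Dadkhahi and Negahban [3] proposed another alternating algorithm and left its regret analysis open. For bilinear bandits, Jun et al. [5] express the problem as a linear bandit around preliminary estimates. They strongly regularize the block whose size is a product of two estimation errors. Our modified algorithm borrows this idea.

Missing features can be absorbed into extra coordinates. Zhu and Kveton [15] use arm-specific variables. Kim et al. [6] augment the observed features and obtain $\sqrt T$ regret, up to logarithms, with a doubly robust estimator. We use one extra coordinate per user–arm pair in the same spirit. Our Proposition 1 is the standard needle-in-a-haystack argument; see [8] for stronger lower bounds under misspecification.

## 3. METHODOLOGY

We first describe the model, the claim of [12] and the modified algorithm, and then state the corrected bounds. All proofs are in the Appendix.

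### 3.1 Contextual Bandit with Hidden Features

There are $N$ users and $K$ arms. Arm $a$ has features $z_a=(x_a,v_a)\in\mathbb R^{d+l}$, of which only $x_a\in\mathbb R^d$ is observed. User $u$ has an unknown parameter $\theta_u=(\theta_u^x,w_u)$. We assume $\|z_a\|\le L$ and $\|\theta_u\|\le S$, and write $\mu_{u,a}=z_a^\top\theta_u$.

In round $t$, a user $u_t$ arrives and a subset $\mathcal A_t$ of the arms is offered, as in [12, Section 3.1]. The learner chooses $a_t\in\mathcal A_t$ and receives $r_t=\mu_{u_t,a_t}+\eta_t$. The noise $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent of everything before it, and $\sigma>0$ unless stated otherwise. The regret is

$$R(T)=\sum_{t=1}^T(\mu_{u_t,a_t^*}-\mu_{u_t,a_t}),\qquad a_t^*\in\arg\max_{a\in\mathcal A_t}\mu_{u_t,a}.\tag{1}$$

Throughout, $\|y\|_M^2=y^\top My$, and $\Gamma(m,y)=m\ln(1+y/m)$. Note that $\Gamma(m,y)\le y$.

**hLinUCB.** The algorithm keeps $(A_u,b_u,\hat\theta_u)$ for each user and $(C_a,g_a,\hat v_a)$ for each arm. Initially $A_u=\lambda_1I$ and $C_a=\lambda_2I$. Write $\hat z_a=(x_a,\hat v_a)$ and $\hat\theta_u=(\hat\theta^x_u,\hat w_u)$. Given nonnegative radii $\alpha_t^{\rm u},\alpha_t^{\rm a}$, it offers user $u=u_t$ an arm maximizing the index

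$$I_t(a)=\hat z_a^\top\hat\theta_u+\alpha_t^{\rm u}\|\hat z_a\|_{A_u^{-1}}+\alpha_t^{\rm a}\|\hat w_u\|_{C_a^{-1}}.\tag{2}$$

For that user and the chosen arm, it then performs the updates

$$\begin{aligned}A_u&\leftarrow A_u+\hat z_a\hat z_a^\top,&b_u&\leftarrow b_u+\hat z_ar_t,\\ C_a&\leftarrow C_a+\hat w_u\hat w_u^\top,&g_a&\leftarrow g_a+\hat w_u(r_t-x_a^\top\hat\theta_u^x).\end{aligned}\tag{3}$$

The new estimates $\hat\theta_u$ and $\hat v_a$ are the Euclidean projections of $A_u^{-1}b_u$ and $C_a^{-1}g_a$ onto $\{\theta:\|\theta\|\le S\}$ and $\{v:\|(x_a,v)\|\le L\}$.

The pseudocode in [12] starts all vectors at zero. By induction on (3), every $\hat w_u$ and $\hat v_a$ then stays zero forever. The phrase "proper initialization", which [12] does not define, must therefore mean something else. We allow any starting estimates that satisfy the norm constraints. The start may be *cold*, with $b_u=0$ and $g_a=0$, or *anchored*, with $b_u=\lambda_1\hat\theta_u$ and $g_a=\lambda_2\hat v_a$.

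**The claim.** For constants $q_i+\epsilon_i\in(0,1)$, let $Q_i(t)=\sum_{s=1}^t(q_i+\epsilon_i)^s$. The radii in [12] are

$$\begin{aligned}\alpha_t^{\rm u}&=\sqrt{\Gamma(d,tL^2/\lambda_1)+d\ln(1/\delta)}+\sqrt{\lambda_1}S+2Q_1(t)/\sqrt{\lambda_1},\\ \alpha_t^{\rm a}&=\sqrt{\Gamma(l,tS^2/\lambda_2)+l\ln(1/\delta)}+\sqrt{\lambda_2}L+2Q_2(t)/\sqrt{\lambda_2}.\end{aligned}\tag{4}$$

Theorem 1 of [12] claims that, under proper initialization and with probability at least $1-\delta$,

$$R(T)\le2\alpha_T^{\rm u}\sqrt{2T\,\Gamma(d,TL^2/\lambda_1)}+2\alpha_T^{\rm a}\sqrt{2T\,\Gamma(l,TS^2/\lambda_2)}+2\alpha_T^{\rm a}Q_2(T).\tag{5}$$

The right-hand side is $O(\sqrt T\ln T)$.

**The modified algorithm.** Fix starting guesses $v_a^0$ and $w_u^0$ with $\|(x_a,v_a^0)\|\le L$ and $\|w_u^0\|\le S$. Put $\Delta v_a=v_a-v_a^0$ and $\Delta w_u=w_u-w_u^0$. The algorithm takes numbers $\rho,\tau>0$ such that

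$$\sum_a\|\Delta v_a\|^2\le\rho^2,\qquad\sum_u\|\Delta w_u\|^2\le\tau^2.\tag{6}$$

This requires no prior knowledge, since $\rho=2L\sqrt K$ and $\tau=2S\sqrt N$ are always valid.

Expanding the payoff around the guesses gives the exact identity

$$\mu_{u,a}=(x_a,v_a^0)^\top\theta_u+(w_u^0)^\top\Delta v_a+\Delta w_u^\top\Delta v_a.\tag{7}$$

We treat each product $\Delta w_u^\top\Delta v_a$ as a new scalar unknown. With $e_u,e_a,e_{u,a}$ the standard basis vectors of $\mathbb R^N,\mathbb R^K,\mathbb R^{NK}$, define

$$\phi_{u,a}=\Big(e_u\otimes\frac{(x_a,v_a^0)}L,\ \ \rho\,e_a\otimes w_u^0,\ \ \rho\tau\,e_{u,a}\Big),$$

$$\psi=\Big((L\theta_u)_u,\ \ \Big(\frac{\Delta v_a}\rho\Big)_a,\ \ \Big(\frac{\Delta w_u^\top\Delta v_a}{\rho\tau}\Big)_{u,a}\Big).$$

The vectors $\phi_{u,a}$ are known to the learner. By (6), (7) and the Cauchy–Schwarz inequality,

$$\mu_{u,a}=\phi_{u,a}^\top\psi,\qquad\|\psi\|^2\le NL^2S^2+2.\tag{8}$$

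A single ridge regression thus estimates the preferences and the hidden features together. Its error is controlled by the following lemma.

**LEMMA 1.** *Suppose $r_t=y_t^\top\psi+\eta_t$, where $y_t$ is chosen before $\eta_t$ is drawn. Let $V_t=I+\sum_{s<t}y_sy_s^\top$ and $\hat\psi_t=V_t^{-1}\sum_{s<t}y_sr_s$. With probability at least $1-\delta$, for all $t$,*

$$\|\hat\psi_t-\psi\|_{V_t}^2\le\|\psi\|^2+\sigma^2\big(\ln\det V_t+2\ln(1/\delta)\big).$$

Accordingly, we set

$$G_t=\Gamma\big(N(d+l),t\big)+\Gamma(Kl,t\rho^2S^2)+\Gamma(NK,t\rho^2\tau^2),$$

$$\beta_t=\sqrt{NL^2S^2+2+\sigma^2\big(G_t+2\ln(1/\delta)\big)}.$$

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Compute $V_t$ and $\hat\psi_t$ as in Lemma 1.
> 2. Choose $a_t\in\mathcal A_t$ maximizing $\phi_{u_t,a}^\top\hat\psi_t+\beta_t\|\phi_{u_t,a}\|_{V_t^{-1}}$.
> 3. Observe $r_t$ and set $y_t=\phi_{u_t,a_t}$.

### 3.2 Regret Analysis

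Both upper bounds use the same determinant estimate.

**LEMMA 2.** *Split the coordinates of $y_1,\dots,y_T$ into blocks. Suppose block $j$ has dimension $m_j$ and contributes at most $c_j$ to each $\|y_t\|^2$. Let $V_t=I+\sum_{s<t}y_sy_s^\top$ and $G=\sum_j\Gamma(m_j,Tc_j)$. Then*

$$\ln\det V_{T+1}\le G,\qquad\sum_{t=1}^T\min\{1,\|y_t\|_{V_t^{-1}}\}\le\sqrt{2TG}.$$

For hLinUCB, let $E_t=\max_{a\in\mathcal A_t}|\hat z_a^\top\hat\theta_{u_t}-\mu_{u_t,a}|$ be the largest prediction error in round $t$.

**THEOREM 1.** *Let $\lambda_1\ge L^2$ and $\lambda_2\ge S^2$, and let the radii be nondecreasing. For every start and every realization of the noise, hLinUCB satisfies*

$$R(T)\le\alpha_T^{\rm u}\sqrt{2T\,\Gamma\big(N(d+l),TL^2/\lambda_1\big)}+\alpha_T^{\rm a}\sqrt{2T\,\Gamma(Kl,TS^2/\lambda_2)}+2\sum_{t=1}^TE_t.$$

Since $\hat z_a^\top\hat\theta_u-\mu_{u,a}=\hat z_a^\top(\hat\theta_u-\theta_u)+(\hat v_a-v_a)^\top w_u$, we have

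$$E_t\le L\|\hat\theta_{u_t}-\theta_{u_t}\|+S\max_{a\in\mathcal A_t}\|\hat v_a-v_a\|.$$

If the estimates converge geometrically, as asserted in [12], then $\sum_tE_t$ is bounded. Theorem 1 then has the form of (5), with the dimensions $d,l$ corrected to $N(d+l),Kl$ and the leading factors of 2 removed. This consequence is conditional, and Section 4.2 shows that the condition can fail. The next theorem has no such condition.

**THEOREM 2.** *For any guesses and any $\rho,\tau$ satisfying (6), with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le2\beta_T\sqrt{2TG_T}\qquad\text{for all }T.$$

Two cases correspond to the two assertions of [12].

- **Any start.** For fixed $N$ and $K$, we have $G_T=O(\ln T)$, so $R(T)=O(\sqrt T\ln T)$.
- **An accurate start.** If $\rho\le T^{-1/2}$ and $\tau=2S\sqrt N$, then $G_T\le\Gamma(N(d+l),T)+(1+4N)S^2$. The bound no longer involves $K$. For one user it is $O((d+l)\sqrt T\ln T)$.

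Algorithm 1 works in dimension $N(d+l)+Kl+NK$, so it costs more to run than hLinUCB. We do not claim that its dependence on $N$ and $K$ is optimal. For one user and a poor start, the bounds in [6] depend better on $K$.

## 4. COUNTEREXAMPLES

In all our examples, $d=l=1$, every $x_a=0$ and every $\theta_u=(0,1)$. Thus $\mu_{u,a}=v_a$. The matrices $A_u$ stay diagonal, and in these examples we write $A_u$ and $b_u$ for their hidden-coordinate entries. The index (2) becomes

$$I_t(a)=\hat w_u\hat v_a+\alpha_t^{\rm u}\frac{|\hat v_a|}{\sqrt{A_u}}+\alpha_t^{\rm a}\frac{|\hat w_u|}{\sqrt{C_a}}.\tag{9}$$

### 4.1 One User and Many Arms

#### 4.1.1 Settings

Let $L=S=1$. There is one user, and all $K=T+1$ arms are offered in every round. Set $v_1=1$ and $v_a=-1$ for $a\ge2$. Start hLinUCB at the true parameters.

#### 4.1.2 Results & Analysis

**THEOREM 3.** *Fix $\lambda_1,\lambda_2>0$ and sequences of radii with $\alpha_t^{\rm a}\to\infty$, such as (4). There is a $t_1$, independent of $T$, such that almost surely*

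$$R(T)\ge2(T-t_1).$$

*This holds for every $\sigma>0$, with a cold or an anchored start. It also holds for $\sigma=0$ with an anchored start, and in that case the estimates are exact in every round.*

For large $T$, the bound (5) therefore fails with probability one. In the noiseless case the confidence sets are valid and geometric convergence holds with any ratio. So (5) does not follow even from those premises, and $K$ cannot be removed from Theorem 1.

Changing the algorithm does not remove the dependence on $K$ unless the start is very accurate.

**PROPOSITION 1.** *Let $0<\rho\le1$. Offer one user $K=2T$ arms in every round, with guesses $v_a^0=0$. For every algorithm, there is an instance with one $v_a=\rho$ and all others zero on which $R(T)=\rho T$ with probability at least $1/2$.*

For $\delta<1/2$, an $O(\sqrt T\ln T)$ bound uniform in $K$ thus requires $\rho=O(T^{-1/2}\ln T)$. Theorem 2 provides such a bound for $\rho\le T^{-1/2}$.

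### 4.2 Two Users and Two Arms

One might try to save (5) by letting $q_1$ and $q_2$ depend on $K$ and on the true parameters. The next example rules this out.

#### 4.2.1 Settings

Let $L=S=2$, $v_1=1/2$ and $v_2=1$. User 2 arrives in even rounds and is offered only arm 2. User 1 arrives in rounds $2n+1$ for $n\ge0$. This user is offered only arm 1 while $n<n_0$, and both arms once $n\ge n_0$.

#### 4.2.2 Results & Analysis

A user and an arm that meet only each other cannot distinguish $(w,v)$ from $(-w,-v)$. The first noisy payoff can fix either sign permanently.

**LEMMA 3.** *In this setting, suppose a user and an arm meet only each other, and their starting estimates satisfy $\hat w\hat v>0$. For each $s\in\{-1,1\}$, with positive probability, both $s\hat w$ and $s\hat v$ lie in $[1/9,2]$ after every update.*

If the two pairs settle on opposite signs, user 1 predicts a negative payoff for the better arm. Both bonuses for that arm shrink, although this user has never tried it.

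**THEOREM 4.** *Fix $\sigma,\lambda_1,\lambda_2>0$ and a cold or anchored start with $\hat w_1\hat v_1>0$ and $\hat w_2\hat v_2>0$, for example the true parameters. There is a $p>0$ with the following property. For all deterministic radii that are $o(\sqrt t)$, there is an $n_0$ such that, with probability at least $p$,*

$$R(T)\ge T/4-n_0/2\qquad\text{for all }T.$$

The number $p$ does not depend on the radii, so any $\delta<p$ contradicts (5). Here $q_1$ and $q_2$ may depend on the true parameters, the start, the regularization and $\delta$. They may not depend on which arms will be offered in the future, which an online algorithm does not know. Nor do larger radii help: if they are not $o(\sqrt t)$, the right-hand side of (5) is not sublinear.

The Appendix also checks that this example satisfies the Hessian hypothesis of [12, Lemma 1].

## 5. CONCLUSIONS

The regret bound stated for hLinUCB is false, even with exact initialization. Under the convergence premise of the original argument, a bound with corrected dimensions has a short deterministic proof. Without that premise, the $O(\sqrt T\ln T)$ rate is recovered by a single regression built on the identity (7).

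Our unconditional rate is for this modified algorithm. We leave open whether hLinUCB itself has sublinear regret under further assumptions, such as a fixed set of arms offered at random to randomly arriving users. Our results do not bear on the experiments in [12].

## APPENDIX

The only probabilistic result we cite is Ville's inequality [11]: a nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr(\exists t:M_t\ge c)\le\mathbb E[M_1]/c$ for every $c>0$.

**Proof of Lemma 1.** Let $\pi_t$ be the density of $\mathcal N(\hat\psi_t,\sigma^2V_t^{-1})$, and let

$$\ell_t(\xi)=\exp\Big(-\frac1{2\sigma^2}\sum_{s<t}(r_s-y_s^\top\xi)^2\Big).$$

Completing the square gives $\pi_t=\pi_1\ell_t/\int\pi_1\ell_t$. Hence

$$M_t:=\frac{\pi_1(\psi)}{\pi_t(\psi)}=\int\frac{\ell_t(\xi)}{\ell_t(\psi)}\,\pi_1(\xi)\,d\xi.$$

In round $t$, the ratio under the integral is multiplied by $\exp(h\eta_t/\sigma^2-h^2/(2\sigma^2))$, where $h=y_t^\top(\xi-\psi)$. This factor has conditional mean one. By Tonelli's theorem, $M_t$ is a nonnegative martingale with $M_1=1$. Evaluating the two Gaussian densities gives

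$$2\sigma^2\ln M_t=\|\hat\psi_t-\psi\|_{V_t}^2-\|\psi\|^2-\sigma^2\ln\det V_t.$$

Apply Ville's inequality with $c=1/\delta$. □

**Proof of Lemma 2.** The determinant of a positive definite matrix is at most the product of its diagonal entries. The diagonal entries of $V_{T+1}$ in block $j$ sum to at most $m_j+Tc_j$. By the AM–GM inequality their product is at most $(1+Tc_j/m_j)^{m_j}$, which proves the first claim.

Next, $\det V_{t+1}=(1+\|y_t\|_{V_t^{-1}}^2)\det V_t$, and $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$. Therefore

$$\sum_{t=1}^T\min\{1,\|y_t\|_{V_t^{-1}}^2\}\le2\ln\det V_{T+1}\le2G.$$

The second claim follows by Cauchy–Schwarz. □

**Proof of Theorem 1.** The bonuses are nonnegative and $a_t$ maximizes the index. With all estimates and matrices taken at round $t$,

$$\mu_{u_t,a_t^*}-E_t\le I_t(a_t^*)\le I_t(a_t)\le\mu_{u_t,a_t}+E_t+\alpha_T^{\rm u}\|\hat z_{a_t}\|_{A_{u_t}^{-1}}+\alpha_T^{\rm a}\|\hat w_{u_t}\|_{C_{a_t}^{-1}}.$$

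It remains to sum the two norms over $t$. Apply Lemma 2 with a single block to $y_t=e_{u_t}\otimes\hat z_{a_t}/\sqrt{\lambda_1}\in\mathbb R^{N(d+l)}$. The matrix $V_t$ is then the direct sum of the matrices $A_u/\lambda_1$, so

$$\|\hat z_{a_t}\|_{A_{u_t}^{-1}}=\|y_t\|_{V_t^{-1}}\le\|y_t\|\le L/\sqrt{\lambda_1}\le1.$$

These norms sum to at most $\sqrt{2T\,\Gamma(N(d+l),TL^2/\lambda_1)}$. The same argument with $y_t=e_{a_t}\otimes\hat w_{u_t}/\sqrt{\lambda_2}\in\mathbb R^{Kl}$ bounds the other sum by $\sqrt{2T\,\Gamma(Kl,TS^2/\lambda_2)}$. □

**Proof of Theorem 2.** The three blocks of $\phi_{u,a}$ have squared norms at most $1$, $\rho^2S^2$ and $\rho^2\tau^2$. Lemma 2 gives $\ln\det V_t\le G_t$. By (8) and Lemma 1, with probability at least $1-\delta$ we have $\|\hat\psi_t-\psi\|_{V_t}\le\beta_t$ for all $t$. On this event, Cauchy–Schwarz gives

$$|\phi_{u,a}^\top\hat\psi_t-\mu_{u,a}|\le\beta_t\|\phi_{u,a}\|_{V_t^{-1}}\qquad\text{for all }u,a,t.$$

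By the choice of $a_t$,

$$\mu_{u_t,a_t^*}\le y_t^\top\hat\psi_t+\beta_t\|y_t\|_{V_t^{-1}}\le\mu_{u_t,a_t}+2\beta_t\|y_t\|_{V_t^{-1}}.$$

The regret of one round is also at most $2LS\le2\beta_T$. For $t\le T$ it is therefore at most $2\beta_T\min\{1,\|y_t\|_{V_t^{-1}}\}$. Sum over $t$ using Lemma 2. □

**Proof of Theorem 3.** We first check that, almost surely, $\hat w\ne0$ in every round. If $\sigma=0$ and the start is anchored, (3) preserves the relations $b=A$ and $g_a=C_av_a$. The estimates then stay exact, and $\hat w=1$. If $\sigma>0$, then after each update $\hat w$ has the sign of $b$. The first round adds a nondegenerate Gaussian variable to $b$. Each later round either leaves $b$ unchanged or adds a variable that is conditionally a nondegenerate Gaussian. So $b\ne0$ after every update, almost surely.

In round 1 all arms have equal bonuses, so arm 1 is chosen. From then on $C_1\ge\lambda_2+1$. In every round $2\le t\le T$, some arm $a\ge2$ is still unplayed, and it has $\hat v_a=-1$ and $C_a=\lambda_2$. Since $|\hat v_1|\le1$, (9) gives

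$$I_t(a)-I_t(1)\ge|\hat w|\Big[-2+\alpha_t^{\rm a}\big(\lambda_2^{-1/2}-(\lambda_2+1)^{-1/2}\big)\Big].$$

Choose $t_1\ge1$ so that the bracket is positive for all $t>t_1$. Arm 1 is not chosen in any round $t_1<t\le T$, and each such round has regret 2. □

**Proof of Proposition 1.** Run the algorithm on the instance with all $v_a=0$. It plays at most $T$ of the $2T$ arms. Choose an arm $J$ uniformly and independently of this run. With probability at least $1/2$, the run never plays $J$. On that event, the run on the instance with $v_J=\rho$, using the same noise and internal randomness, is identical and has regret $\rho T$. Some fixed value of $J$ therefore gives this regret with probability at least $1/2$. □

**Proof of Lemma 3.** Let the argument $n$ denote the state after $n$ updates, and let $\mu\ge1/2$ be the mean payoff of the pair. Put $\kappa=1/(4\sigma^2)$ and

$$D_n=s\,b(n)-\frac{A(n)}8,\qquad D_n'=s\,g(n)-\frac{C(n)}8,\qquad Z_n=e^{-\kappa D_n}+e^{-\kappa D_n'}.$$

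Suppose $n\ge1$ and $Z_n<1$. Then $D_n,D_n'>0$, so both $s\,g(n)/C(n)$ and $y:=s\,b(n)/A(n)$ exceed $1/8$. Projection of the arm estimate gives $s\hat v(n)\in[1/8,2]$. The unprojected user estimate is $(c,sy)$, where $c$ is zero for a cold start and is the initial $\hat\theta^x$ for an anchored start. As $|c|\le2$, projection onto the ball of radius 2 gives

$$2\ge s\hat w(n)\ge\frac{2y}{\sqrt{4+y^2}}\ge\frac2{\sqrt{257}}>\frac19.$$

It thus suffices to show that, with positive probability, $Z_n<1$ for all $n\ge1$.

Still assuming $Z_n<1$, put $h=s\hat v(n)\in(0,2]$ and let $\eta$ be the next noise variable. By (3),

$$D_{n+1}-D_n=h(\mu+\eta)-h^2/8\ge h(1/4+\eta).$$

Conditionally on the past,

$$\mathbb E\,e^{-\kappa h(1/4+\eta)}=e^{\kappa h(h-2)/8}\le1.$$

The same calculation applies to $D_n'$ with $h=s\hat w(n)$. Hence $(Z_n)_{n\ge1}$, stopped when it first reaches $[1,\infty)$, is a nonnegative supermartingale.

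Finally, $D_1$ and $D_1'$ are affine functions of the first payoff. Their slopes $s\hat v(0)$ and $s\hat w(0)$ are nonzero and have the same sign. That payoff is Gaussian, so $Z_1\le1/2$ with positive probability. Conditionally on this event, Ville's inequality shows that $Z_n<1$ for all $n\ge1$ with probability at least $1/2$. □

**Proof of Theorem 4.** Consider an auxiliary run, with the same noise, in which user $i$ always receives arm $i$. The two pairs evolve independently of each other and of the radii. Let $\Omega$ be the event that the conclusion of Lemma 3 holds with $s=1$ for pair 1 and with $s=-1$ for pair 2. Then $p=\Pr(\Omega)$ is positive and depends on neither the radii nor $n_0$.

On $\Omega$, at round $t=2n+1$ with $n\ge2$, the auxiliary run satisfies

$$\hat w_1,\ \hat v_1,\ -\hat v_2\in[1/9,2],\qquad A_1,\ C_2\ge(n-1)/81.$$

By (9), the indices for user 1 satisfy

$$I_t(1)>0,\qquad I_t(2)\le-\frac1{81}+\frac{18(\alpha_t^{\rm u}+\alpha_t^{\rm a})}{\sqrt{n-1}}.$$

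Since the radii are $o(\sqrt t)$, we can choose $n_0\ge2$ so that the last expression is negative for all $n\ge n_0$.

By induction on $t$, the actual run coincides with the auxiliary run on $\Omega$: in each round the choice is either forced or determined by these inequalities. Every odd round $t\ge2n_0+1$ then has regret $1/2$. At least $T/2-n_0$ such rounds occur by time $T$. □

**The Hessian hypothesis in Theorem 4.** Lemma 1 of [12] assumes that the ridge objective has a positive definite Hessian at its optimizer. We take the penalties to be squared norms, as the updates (3) require. On $\Omega$, the objective is a sum of the terms $\lambda_1(\theta_u^x)^2/2$ and, for each pair, a function

$$f(w,v)=\frac12\sum_{i=1}^n(wv-r_i)^2+\frac{\lambda_1}2w^2+\frac{\lambda_2}2v^2.$$

With $e=\sum_i(r_i-wv)$,

$$\det\nabla^2f=(nv^2+\lambda_1)(nw^2+\lambda_2)-(nwv-e)^2.$$

At a nonzero critical point, $ev=\lambda_1w$ and $ew=\lambda_2v$. Thus $w\ne0$, $e^2=\lambda_1\lambda_2$ and $ewv=\lambda_1w^2=\lambda_2v^2$, so the determinant equals $4n\lambda_1w^2>0$. At the origin it equals $\lambda_1\lambda_2-(\sum_ir_i)^2$, which is almost surely nonzero. At a minimizer the Hessian is positive semidefinite, so it is almost surely positive definite. □
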